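# How Much Column Mixing Can In-Context Learning Afford?

Claude

*Autonomous unpublished manuscript*

## Abstract

Foundation models for relational databases (RDBs) pass each row through a fixed encoder before an in-context learning (ICL) decoder sees any labels. Xu et al. (2026a) compared two extremes. If $\kappa$ of $d$ columns are informative, raw features admit squared error $n^{-2/\kappa}$, whereas an unknown bi-Lipschitz encoder can force $n^{-2/d}$. What happens in between? We study encoders whose output columns each read at most $s$ input columns. For fixed $d$, the exponent is governed by $\max\{\kappa,s\}$. For wide tables there is a phase transition. If $s\ge3$ and the encoder differs from the identity by a $\rho$-Lipschitz map, $\rho<1$, then the dimension governing the minimax rate is exactly

$$\max\Big\{\kappa,\ s,\ \frac{\log(s-1)}{\log(1/\rho)}\Big\}.$$

We determine the sample complexity jointly in accuracy, table width and label noise, up to logarithmic factors everywhere and up to constants in several regimes. For general encoders with distortion $K$, and with fan-in and fan-out at most $s\ge3$, the governing dimension has order $\kappa+s+K\log s$.

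## 1. Introduction

ICL models for a single table can be applied to an RDB once an encoder has turned each relational neighborhood into a row of fixed length. This encoder does not know which columns the next task will need. Xu et al. (2026a) therefore recommend their JUICE encoders, which compute each output column from a single input column. Their main sample complexity result, Proposition 4.3, supports this choice by showing that unrestricted mixing can replace the number of informative columns with the total number of columns in the convergence rate.

However, an encoder can mix columns without being unrestricted. It may combine only a few at a time, or combine them weakly. The cost of doing so is not evident, because the decoder has to undo the encoder, and *the inverse of a sparse map need not be sparse*. A label equal to one raw column can depend on every encoded column.

Our contributions are the following.

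- For fixed $d$, we find the minimax exponent for every fan-in $s$ and every $\kappa$ (Proposition 3.1). The two rates of Xu et al. are the endpoints $s=1$ and $s=d$.
- Our main result lets $d$ grow. For residual encoders it gives upper and lower bounds with the same powers of accuracy and width (Proposition 3.2). The cost of uninformative columns changes from at most logarithmic to polynomial at mixing strength $\rho=(s-1)^{-1/s}$, and the polynomial cost later saturates.
- We show that saturation also occurs for general bi-Lipschitz encoders with bounded fan-in and fan-out, and we find the exponent up to an absolute factor (Proposition 3.3).

Covering arguments and reductions to hypothesis testing are standard tools, and the fixed-$d$ result parallels known rates for compositional models. The principal new ingredient is an invertible sparse encoder that routes one of many hidden columns into the label with essentially the least attenuation that its class allows. Appendix A gives further attributions.

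## 2. Predictive Modeling Through an Unknown Encoder

Vector norms, distances and Lipschitz constants refer to the sup norm, which measures error column by column. Logarithms are natural, and $a_+=\max\{a,0\}$.

### 2.1 Data Generation

We use the model of Xu et al. (2026a, Definition 4.1), with optional label noise.

**Definition 2.1.** Fix $\lambda\in(0,1)$ and $\sigma\in[0,1]$. Let $\mathcal P$ consist of the densities on $[0,1]^d$ whose $j$-column marginal densities lie in $[\lambda^j,\lambda^{-j}]$ for every $j$. Let $\mathcal F$ consist of the 1-Lipschitz functions $\pi:[0,1]^\kappa\to[0,1]$. Given $p\in\mathcal P$, $\pi\in\mathcal F$ and an encoder $g$, draw a uniformly random tuple $S$ of $\kappa$ distinct columns. Then draw $x_1,\dots,x_n,x_{\rm test}$ independently from $p$ and set

$$z_i=g(x_i),\qquad y_i=\pi((x_i)_S)+\sigma\zeta_i,$$

where the $\zeta_i$ are independent standard Gaussians.

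Any density bounded above and away from zero belongs to $\mathcal P$ for some $\lambda$. The condition on marginals lets us compare different values of $d$, and it includes products of one-dimensional densities with values in $[\lambda,1/\lambda]$.

For an encoder class $\mathcal G$, the minimax risk and sample complexity are

$$R_n(\mathcal G)=\inf_f\sup_{g\in\mathcal G,\ \pi\in\mathcal F,\ p\in\mathcal P}\mathbb E\Big[\pi((x_{\rm test})_S)-f\big(\{z_i,y_i\}_{i=1}^n,z_{\rm test}\big)\Big]^2,$$

$$n_\varepsilon(\mathcal G)=\min\{n\ge1:R_n(\mathcal G)\le\varepsilon^2\}.$$

All our upper bounds hold for every fixed $S$. All our lower bounds hold for random $S$, even if it is revealed to the decoder.

### 2.2 Grading Encoders by How They Mix

**Definition 2.2.** Let $g$ be a bi-Lipschitz bijection of $[0,1]^d$ whose coordinate $g_l$ depends only on the input columns in a set $A_l$.

1. Its *fan-in* is $\max_l|A_l|$. Its *fan-out* is the largest number of sets $A_l$ that contain one column.
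2. Its *distortion* is $\operatorname{Lip}(g)\operatorname{Lip}(g^{-1})$. Its *mixing strength* is $\operatorname{Lip}(g-\mathrm{id})$.

We consider four classes.

- $\mathcal B(s,K)$ has fan-in at most $s$ and distortion at most $K$.
- $\mathcal B^D(s,K)$ consists of compositions of $D$ members of $\mathcal B(s,K)$.
- $\mathcal B_\circ(s,K)$ consists of the members of $\mathcal B(s,K)$ with fan-out at most $s$.
- $\mathcal M(s,\rho)$, the *residual* class, has fan-in at most $s$ and mixing strength at most $\rho<1$.

The triangle inequality gives $\mathcal M(s,\rho)\subseteq\mathcal B\big(s,\frac{1+\rho}{1-\rho}\big)$. Both Lipschitz constants of a bijection of the cube are at least one, so each is at most the distortion. The decoder is never told the sets $A_l$.

### 2.3 Limitations of the Existing Analysis

Proposition 4.3 of Xu et al. (2026a) treats $\sigma=0$ and fixed $d$, with either no encoder or an unrestricted one. Its proof of the rate $n^{-2/\kappa}$ has an additive remainder of order $n^{-1/2}$, which dominates when $\kappa\le3$. Its lower bound invokes the minimax rate for all Lipschitz functions, although only coordinates of inverse bijections arise in the model. We therefore prove the endpoint bounds along with the intermediate ones.

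## 3. The Sample Complexity of Column Mixing

Throughout, $m=\max\{s,\kappa\}\le d$. The bounds hold for all $\sigma\in[0,1]$ and all $\varepsilon\le\varepsilon_0$. Neither $\varepsilon_0$ nor the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend on $\sigma$. They may depend on $\lambda$ and on the parameters declared fixed. Proofs are in Appendix B.

### 3.1 Tables of Fixed Width

We first keep $d$ fixed, as Xu et al. do.

**Proposition 3.1.** *Fix $d,s,\kappa,D$ and $K>1$. Then*

$$n_\varepsilon(\mathcal B^D(s,K))\gtrsim(1+\sigma^2/\varepsilon^2)\,\varepsilon^{-m}\tag{1}$$

*and*

$$n_\varepsilon(\mathcal B^D(s,K))\lesssim(1+\sigma^2/\varepsilon^2)\,\varepsilon^{-m}+\mathbf 1\{s=m=2\}\,\varepsilon^{-2}\log(1/\varepsilon).\tag{2}$$

*For any fixed $\rho\in(0,1)$, bound (1) also holds when $p$ is uniform and $g$ ranges over the smooth, volume-preserving members of $\mathcal M(s,\rho)$ with fan-out at most $s$. Its constants do not depend on $d$.*

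Outside the case $s=m=2$, this says that

$$R_n\asymp n^{-2/m}+(\sigma^2/n)^{2/(m+2)}.$$

A deep encoder may therefore make every output depend on every input while leaving the exponent $2/\kappa$ intact.

### 3.2 Wide Tables: A Phase Transition

The constant in (2) depends on $d$, and encoded RDBs can have many columns. To see what this may cost, consider inverting a residual encoder. Recovering one raw column requires up to $s-1$ others, each of which requires up to $s-1$ more. At step $j$ there can be $(s-1)^j$ columns, each with influence up to $\rho^j$. The balance between these two quantities is measured by

$$\gamma=\frac{\log(s-1)}{\log(1/\rho)}.$$

The number of columns that matter at accuracy $\varepsilon$ is then of order $N=\min\{d,\varepsilon^{-\gamma}\}$. Define

$$\Psi=\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\Big(\varepsilon^{-\kappa}+\varepsilon^{-s}N^{(1-s/\gamma)_+}\Big)+\frac{\sigma^2}{\varepsilon^2}N\log d.$$

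Put $W=N^{(1-2/\gamma)_+}$ if $\gamma\ne2$, and $W=\log(2N)$ if $\gamma=2$.

**Proposition 3.2 (main result).** *Fix $s\ge3$, $\kappa\ge1$ and $\rho\in(0,1)$. Uniformly over $d\ge m$,*

$$n_\varepsilon(\mathcal M(s,\rho))\gtrsim\Psi.\tag{3}$$

*If $\gamma\ne s$, then also*

$$n_\varepsilon(\mathcal M(s,\rho))\lesssim\Psi+\varepsilon^{-2}W\log d.\tag{4}$$

*If $\gamma=s$, then (4) holds with an extra factor $\log^{s+1}(2N)$.*

The last term of (4) costs at most a factor $\log d$. Indeed, for $\gamma>2$ the ratio of $\varepsilon^{-2}W$ to $\varepsilon^{-s}N^{1-s/\gamma}$ is $(\varepsilon N^{1/\gamma})^{s-2}\le1$. For $\gamma\le2$ we have $W\lesssim\log(1/\varepsilon)$. The same estimates, together with $W\lesssim N$, show that **$n_\varepsilon\asymp\Psi$ with no logarithmic gap** if $\gamma\ne s$ and any one of the following holds:

- $\sigma$ is bounded away from zero;
- $d\le\varepsilon^{-\beta}$ for a fixed $\beta<\gamma$;
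- $\gamma<m$, and $d$ is at most a fixed power of $1/\varepsilon$.

For noiseless labels and $d$ at most polynomial in $n$, inverting (3) and (4) gives, up to logarithmic factors,

$$R_n(\mathcal M(s,\rho))\approx n^{-2/\kappa}+n^{-2/s}\min\{d,n\}^{2(1/s-1/\gamma)_+}.$$

There are thus three regimes.

| Mixing strength | Width | Risk, up to logarithms |
|---|---|---|
| $\rho\le(s-1)^{-1/s}$ | any | $n^{-2/\max\{\kappa,s\}}$ |
| $\rho>(s-1)^{-1/s}$ | $d\le n$ | $n^{-2/\kappa}+(d^{1-s/\gamma}/n)^{2/s}$ |
| $\rho>(s-1)^{-1/s}$ | $d\ge n$ | $n^{-2/\max\{\kappa,\gamma\}}$ |

For example, take $s=3$, $\kappa=1$ and a very wide table. The governing dimension is $3$ up to $\rho=2^{-1/3}\approx0.79$. It is about $6.6$ at $\rho=0.9$, and about $69$ at $\rho=0.99$. The lower bounds behind these numbers use a label equal to one raw column. They also allow $\lambda$ to be arbitrarily close to one.

### 3.3 Beyond Residual Encoders

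If the fan-out is bounded as well, the encoder need not be close to the identity. Put

$$m_-=\max\{\kappa,\ s,\ \tfrac12(K-1)\log(s-1)\},\qquad m_+=\max\{\kappa,\ s,\ 6K\log s\}.$$

**Proposition 3.3.** *Fix $s\ge3$, $\kappa\ge1$ and $K>1$. Uniformly over $d\ge m$,*

$$n_\varepsilon(\mathcal B_\circ(s,K))\lesssim(1+\sigma^2/\varepsilon^2)\,\varepsilon^{-m_+}\log d.\tag{5}$$

*Uniformly over $d\ge\varepsilon^{-m_+}$,*

$$n_\varepsilon(\mathcal B_\circ(s,K))\gtrsim(1+\sigma^2/\varepsilon^2)\,\varepsilon^{-m_-}.\tag{6}$$

Both $m_-$ and $m_+$ are within absolute factors of $\kappa+s+K\log s$. The distortion affects only constants when $d$ is fixed, but it enters the exponent when the table is wide.

## 4. Discussion

These results quantify the case for column-wise encoders. On polynomially wide tables, residual mixing with $s\ge3$ preserves the exponent of the raw features if $s\le\kappa$ and $\rho\le(s-1)^{-1/\kappa}$. On sufficiently wide tables, both conditions are necessary. Combining just three columns at a time can make the exponent arbitrarily poor.

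Several questions remain open.

- Logarithmic gaps remain at $\gamma=s$, in the last term of (4), and in the low-noise case $s=m=2$ of Proposition 3.1.
- The wide-table lower bounds use the fact that $p$ is unknown. We have not determined the threshold for a known uniform $p$.
- We do not know whether (5) needs the fan-out restriction.

Finally, our decoders are not computationally efficient, and we do not claim that a pre-trained Transformer attains these rates.

## Impact Statement

This work is theoretical. Its bounds are worst-case statements and should not be read as performance predictions for a particular database.

## A. Extended Related Work

**Encoders for RDB foundation models.** The problem and its two endpoint rates come from Xu et al. (2026a). Xu and Wipf (2026) study encoders that receive neighborhood labels, and Xu et al. (2026b) study locality and expressivity. To our knowledge, neither gives rates for intermediate mixing. Ng (2004) showed much earlier that learners which ignore the coordinate frame pay for irrelevant features.

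**Structured regression.** Noiseless random-design rates are studied by Kohler and Krzyżak (2013), and sparse nonparametric rates with their $\log d$ selection cost by Yang and Tokdar (2015). Schmidt-Hieber (2020) shows that the arity and smoothness of the components control the noisy rate for compositional models. Proposition 3.1 follows the same principle, with the sparse components defining the regression function implicitly. Okuno and Imaizumi (2021) show that invertibility does not make noisy bi-Lipschitz regression easier in the plane. That volume-preserving maps are invisible in unlabeled data is familiar from nonlinear independent component analysis (Hyvärinen and Pajunen, 1999).

**Inverses of sparse maps.** The contraction condition in $\mathcal M(s,\rho)$ is that of invertible residual networks (Behrmann et al., 2019). Fung and Berkels (2024) give generalization bounds for parametric contractive networks. Exponential decay in the inverse of a sparse system is well known (Demko et al., 1984; Shin et al., 2021), and our proof of (5) uses the weighting argument of Combes and Thomas (1973). An exponent of the form $\gamma$ also occurs in discounted tree search (Hren and Munos, 2008). We are not aware of an earlier minimax regression result that gives the transition in Proposition 3.2.

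## B. Technical Proofs

Write $h(z)=\pi((g^{-1}(z))_S)$ for the regression function, and $\mathcal H$ for the class of all such functions. Let $P$ be the law of $z$ and $P_n$ its empirical law, with $L^2$ norms $\|\cdot\|_P$ and $\|\cdot\|_n$. Let $H(t)$ be the logarithm of the least number of cells of sup-norm diameter at most $t$ that partition $\mathcal H$.

We use the following theorem of Kolmogorov and Tikhomirov (1959). For every $t>0$, the $L$-Lipschitz functions $[0,1]^r\to[0,1]$ can be partitioned into at most $\exp(C_{r,L}t^{-r})$ cells of diameter at most $t$. We fix such partitions and call the cell containing a function its *$t$-cell*. We also use the Chernoff, Pinsker and Fano inequalities.

### B.1 Two Statistical Lemmas

Both lemmas adapt standard arguments (Györfi et al., 2002; Tsybakov, 2009).

Suppose $\hat f$ is the least squares choice among $M$ fixed functions, one of which is $f_0$. Then

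$$\mathbb E\|\hat f-h\|_n^2\le2\|f_0-h\|_P^2+C\sigma^2\log(2M)/n.\tag{7}$$

To see this, condition on the design and let $f_1$ be the candidate nearest to $h$ in $\|\cdot\|_n$. Put $a=\|\hat f-h\|_n$, so that $\|\hat f-f_1\|_n\le2a$. Comparing residuals gives $a^2\le\|f_1-h\|_n^2+4\sigma aG/\sqrt n$, where $G$ is the largest absolute value of at most $M$ standard Gaussians. Hence $a^2\le2\|f_0-h\|_n^2+16\sigma^2G^2/n$, and $\mathbb EG^2\lesssim\log(2M)$.

**Lemma B.1.** *For $\varepsilon\in(0,1)$ and $J=\lceil\log_2(1/\varepsilon)\rceil$,*

$$R_n\lesssim\varepsilon^2+\frac1n\Big(1+\sigma^2H(\varepsilon)+\sum_{k=0}^J4^{-k}H(2^{-k})\Big)$$

*with an absolute constant. In particular, suppose $H(t)\le At^{-r}$ on $(0,1]$, with $A\ge1$ and $r>2$. Then $n_\varepsilon\le C_rA(1+\sigma^2/\varepsilon^2)\varepsilon^{-r}$.*

*Proof:* For every measurable set $E$,

$$\mathbb Ee^{-nP_n(E)}=\big(1-(1-e^{-1})P(E)\big)^n\le e^{-nP(E)/2}.$$

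At scale $2^{-k}$, choose one representative $u$ from each cell of $\mathcal H$. Put

$$E_u=\{|u-h|>2\cdot2^{-k}\},\qquad Z_k=\max_u\, n\big(P(E_u)/2-P_n(E_u)\big).$$

Jensen's inequality gives $\mathbb EZ_k\le\log\mathbb Ee^{Z_k}\le H(2^{-k})$. If $u$ represents $f\in\mathcal H$, then

$$P(|f-h|>3\cdot2^{-k})\le P(E_u)\le2P_n(|f-h|>2^{-k})+2Z_k/n.$$

For $t\in[0,1]$ we have

$$t^2\le9\cdot4^{-J}+36\sum_{k=0}^J4^{-k}\mathbf 1\{t>3\cdot2^{-k}\},\qquad\sum_{k\ge0}4^{-k}\mathbf 1\{t>2^{-k}\}\le\tfrac43t^2.$$

Therefore, simultaneously for all $f\in\mathcal H$,

$$\|f-h\|_P^2\le9\varepsilon^2+96\|f-h\|_n^2+\frac{72}n\sum_{k=0}^J4^{-k}Z_k.$$

Apply this to the least squares choice among the representatives at scale $\varepsilon$, and use (7). The last assertion follows by summing a geometric series and rescaling $\varepsilon$. ∎

**Lemma B.2.** *Let the law of $z$ be fixed, and let $E_1,\dots,E_M$ partition its domain, up to a null set, into pieces of probability $1/M$. Suppose that functions $h_\omega$, $\omega\in\{0,\dots,q-1\}^M$, satisfy the following.*

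1. *On $E_j$, the function $h_\omega$ depends on $\omega$ only through $\omega_j$.*
2. *$|h_\omega-h_{\omega'}|\le\tau$ for all $\omega,\omega'$.*
3. *$\mathbb E[(h_\omega-h_{\omega'})^2\mid E_j]\ge\alpha\tau^2$ whenever $\omega_j\ne\omega'_j$.*

*Then every decoder has risk at least $\alpha\tau^2/16$, on average over uniform $\omega$, in either of these cases:*

$$\text{(a) } q=2,\ \ n\le\tfrac M2\max\{1,\sigma^2/\tau^2\};\qquad\quad\text{(b) } q\ge4,\ \ n\le\frac{M\sigma^2\log q}{2\tau^2}.$$

*Proof:* Estimate $\omega_j$ by the value whose function is nearest to the decoder's prediction in $L^2(E_j,P)$. If this estimate is wrong, then $E_j$ contributes at least $\alpha\tau^2/(4M)$ to the loss. It suffices to show that each estimate is wrong with probability at least $1/4$.

Condition on the other coordinates of $\omega$. Any two of the remaining $q$ sample laws have total variation distance at most $n/M$, since they agree when no sample falls in $E_j$. If $\sigma>0$, their Kullback–Leibler divergence is at most $n\tau^2/(2\sigma^2M)$.

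In case (a) the total variation distance is at most $1/2$, either directly or by Pinsker's inequality. The error probability is thus at least $1/4$. In case (b), Fano's inequality bounds it below by $1-(\frac14\log q+\log2)/\log q\ge1/4$. ∎

### B.2 Tables of Fixed Width

**Proposition 3.1.** *For fixed $d$, the class $\mathcal B^D(s,K)$ satisfies (1) and (2). Bound (1) holds uniformly in $d$ for uniform $p$ and smooth, volume-preserving residual encoders with fan-in and fan-out at most $s$.*

*Proof:* We treat the two bounds in turn.

**Establishing (1).** Let $p$ be uniform. Choose $\delta\in[C_1\varepsilon,2C_1\varepsilon]$ with $1/\delta$ an integer, where $C_1$ is a large constant.

First take $g=\mathrm{id}$. Divide $[0,1]^\kappa$ into cubes $Q$ of side $\delta$, and let $\pi_\omega=\omega_Q\operatorname{dist}(\cdot,\partial Q)$ on $Q$, with $\omega_Q\in\{0,1\}$. Given $S$, Lemma B.2(a) applies with $M=\delta^{-\kappa}$, $\tau=\delta$ and $\alpha=2^{-\kappa}/16$. This proves (1) with exponent $\kappa$, which suffices if $s=1$.

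Now let $s\ge2$. Take nonzero smooth functions $\chi_2,\dots,\chi_s$ with disjoint compact supports in $(0,1)^s$. The vector field

$$v=\sum_{r=2}^s\big((\partial_r\chi_r)e_1-(\partial_1\chi_r)e_r\big)$$

is divergence-free, and none of its components vanishes identically. Let $\Phi$ be its flow at a sufficiently small positive time. Then $\Phi$ preserves volume and is the identity near the boundary. Moreover, $\Phi-\mathrm{id}$ is $\rho$-Lipschitz, and

$$\alpha=\min_r\int(\Phi^{-1}-\mathrm{id})_r^2>0.$$

Divide $[0,1]^s$ into cubes $Q$ of side $\delta$. On $Q$, use a rescaled copy of $\Phi$ if $\omega_Q=1$, and the identity otherwise. Apply this map to each of $\lfloor d/s\rfloor$ disjoint blocks of $s$ columns, and copy the remaining columns. The resulting encoder has all the required properties, and $z$ is uniform for every $\omega$. For small $\rho$ the encoder lies in $\mathcal B(s,K)\subseteq\mathcal B^D(s,K)$.

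Take $\pi(x_S)=x_{S_1}$. With probability at least $1/2$, column $S_1$ lies in a block. Given such an $S$, Lemma B.2(a) applies to the cubes of that block, with $M=\delta^{-s}$ and $\tau=\delta$. For large $C_1$ the risk exceeds $\varepsilon^2$, which proves (1) with exponent $s$.

**Establishing (2).** Record $S$, the sets $A_l$ of each layer, and the $t$-cells of $\pi$ and of every coordinate of every layer. There are at most $\exp(Ct^{-m})$ records for $t\le1$.

Two layers at sup distance at most $t$ have inverses at sup distance at most $Kt$. All the inverses are $K$-Lipschitz. Regression functions with the same record thus differ by at most $(1+DK^D)t$, and so $H(t)\lesssim t^{-m}$. Lemma B.1 now proves (2) if $m\ge3$ or $s=m=2$.

It remains to treat $s=1$ and $\kappa\le2$. A bijection with fan-in one is a permutation of columns followed by one-dimensional bijections. Hence $h$ is a $K^D$-Lipschitz function of some set $T_*$ of $\kappa$ columns of $z$. The density of $z$ is bounded above and away from zero.

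Use two independent samples of size $n$. On the first, compute the $k$-nearest-neighbor average based on $z_T$, for each set $T$ of $\kappa$ columns. The ball reaching the $k$-th neighbor has mass distributed as $\mathrm{Beta}(k,n+1-k)$, with second moment at most $2(k/n)^2$. A ball of radius $r\le1$ has mass $\gtrsim r^\kappa$. For $T=T_*$, the risk is therefore $O((k/n)^{2/\kappa}+\sigma^2/k)$. With $k=\max\{1,\lceil(\sigma^2n^{2/\kappa})^{\kappa/(\kappa+2)}\rceil\}$, this is

$$O\big(n^{-2/\kappa}+(\sigma^2/n)^{2/(\kappa+2)}\big).\tag{8}$$

Project each estimate in $L^2([0,1]^\kappa)$ onto the closed convex set of $K^D$-Lipschitz functions with values in $[0,1]$. Call the result $f_T$. Bound (8) still holds for $f_{T_*}$.

Select among the $f_T$ by least squares on the second sample. By (7), the expected empirical error of the selected function satisfies (8).

To pass to population error, condition on the first sample and put $\Delta=f_T-h$ and $t=\|\Delta\|_P^2$. Since $\Delta$ is a bounded Lipschitz function of at most $2\kappa$ columns, $t\gtrsim\|\Delta\|_\infty^{2+2\kappa}$. The Chernoff bound gives

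$$t\Pr(\|\Delta\|_n^2<t/2)\le t\exp\Big(-\frac{nt}{8\|\Delta\|_\infty^2}\Big)\le te^{-cnt^{\kappa/(\kappa+1)}}\lesssim n^{-1-1/\kappa}\le n^{-2/\kappa}.$$

The risk is at most twice the expected empirical error plus the sum of these terms over $T$. It therefore satisfies (8), which implies (2). ∎

### B.3 The Routing Encoder

This construction is used for both (3) and (6). Let $b=s-1\ge2$ and set

$$\theta=\min\{\rho,1-\lambda\},\qquad\eta=\frac{\theta\sqrt\rho\,(1-\sqrt\rho)}{16b},\qquad\eta_i=\eta\rho^{i/2}.$$

Define $\psi_1(x)=\eta^2x$, and $\psi_i(x)=\operatorname{dist}(x,2\eta_i\mathbb Z)$ for $i\ge2$. Each $\psi_i$ is 1-Lipschitz and maps $[0,1]$ into $[0,\eta_i]$. For $i\ge2$, it has slope $\pm1$ between consecutive points of $\eta_i\mathbb Z$.

Assign *heights* $0,\dots,k$ to some of the columns, where $k\ge1$, and call the other columns *spare*. Columns of height zero are *leaves*. Each column $v$ of height $i\ge1$ has $b$ *children* $u_1,\dots,u_b$ of height $i-1$. With $I_j=[(j-1)/b,j/b]$, encode $v$ by

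$$z_v=x_v-\min\big\{\rho\,\psi_i(x_{u_j}),\ \theta\operatorname{dist}(x_v,b^{-1}\mathbb Z)\big\}\qquad\text{when }x_v\in I_j.\tag{9}$$

Spare columns are copied. Each leaf $\ell$ is encoded by $z_\ell=x_\ell-F_\ell(x)$. Here $F_\ell$ is $\theta$-Lipschitz, depends only on $x_\ell$ and at most $b$ spare columns, and vanishes when $x_\ell\in\{0,1\}$.

**The encoder belongs to $\mathcal M(s,\rho)$.** The minimum in (9) is $\rho$-Lipschitz on each slab $\{x_v\in I_j\}$ and vanishes where two slabs meet. It is therefore $\rho$-Lipschitz on the cube. It reads at most $b+1=s$ columns.

Order the columns with the spare ones first, and then by height. Given the earlier raw columns, each map $x_l\mapsto z_l$ fixes $0$ and $1$ and has slope in $[1-\theta,1+\theta]$. Hence $g$ is a bijection of the cube.

**The encoded rows can be made uniform.** Let $p$ be the law of $g^{-1}(z)$ for uniform $z$. The conditional density of $x_l$ given all earlier columns is the slope just described, which lies in $[\lambda,1/\lambda]$. By averaging, the same bounds hold given any subset of the earlier columns. The chain rule now gives $p\in\mathcal P$. We always pair $g$ with this $p$.

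The map (9) preserves each $I_j$. Thus $z$ determines a *path* from any column of height $k$ to a leaf: move from $v$ to its child $u_j$ when $z_v\in I_j$. This path does not depend on the leaf functions $F_\ell$.

**Lemma B.3.** *Suppose the path from a column $v$ of height $k$ ends at $\ell$. Then $x_v=\Gamma(x_\ell)$, where $\Gamma$ is determined by the entries of $z$ on the path at positive heights. For all $\xi,\xi'\in[0,1]$,*

$$|\Gamma(\xi)-\Gamma(\xi')|\le\eta^2\rho^k|\xi-\xi'|.$$

*For uniform $z$ and any fixed $\xi,\xi'$, equality holds with probability at least $1/2$, conditionally on the path.*

*Proof:* Let $w_i$ be the entry of $z$ on the path at height $i$. Starting from $\xi_0=\xi$, inversion of (9) defines $\xi_i$ uniquely by

$$\xi_i=w_i+\min\{\rho\psi_i(\xi_{i-1}),\ \theta\operatorname{dist}(\xi_i,b^{-1}\mathbb Z)\}.$$

Set $\Gamma(\xi)=\xi_k$. Define $\xi'_i$ in the same way, and put $\Delta_i=|\xi_i-\xi'_i|$. Then

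$$\Delta_i\le\max\{\rho|\psi_i(\xi_{i-1})-\psi_i(\xi'_{i-1})|,\ \theta\Delta_i\}.$$

Since $\theta<1$, induction gives $\Delta_i\le\eta^2\rho^i\Delta_0$ for $i\ge1$. This proves the inequality.

Given the path, the $w_i$ are independent and uniform on intervals of length $1/b$. We exclude two kinds of event.

The first is that $\operatorname{dist}(w_i,b^{-1}\mathbb Z)<2\eta_i/\theta$ for some $i$. Its probability is at most $\sum_{i\ge1}4b\eta_i/\theta\le1/4$. Outside this event, the point $w_i+\rho\psi_i(\xi_{i-1})$ has distance at least $\eta_i/\theta$ from $b^{-1}\mathbb Z$, so it solves the equation for $\xi_i$. The same holds for $\xi'_i$. Thus

$$\xi_i=w_i+\rho\psi_i(\xi_{i-1}),\qquad\xi'_i=w_i+\rho\psi_i(\xi'_{i-1}).$$

The second is that, for some $1\le i<k$, the point $w_i+\rho\psi_i(\xi_{i-1})$ lies within $r_i=\eta^2\rho^i$ of $\eta_{i+1}\mathbb Z$. Since $\xi_{i-1}$ is independent of $w_i$, the probability for a given $i$ is at most

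$$2br_i\Big(\frac1{b\eta_{i+1}}+1\Big)\le\frac{4r_i}{\eta_{i+1}}=4\eta\rho^{(i-1)/2}.$$

These probabilities sum to at most $4\eta/(1-\sqrt\rho)\le1/8$.

Outside both events, $\Delta_1=\eta^2\rho\Delta_0$. Because $\Delta_i\le r_i$, the function $\psi_{i+1}$ is affine with slope $\pm1$ between $\xi_i$ and $\xi'_i$. Hence $\Delta_{i+1}=\rho\Delta_i$ for $1\le i<k$, which gives equality. ∎

### B.4 Entropy Under Decaying Influence

Let $b>1$ and $\rho\in(0,1)$. Call a subclass of $\mathcal B(s,K)$ *$(b,\rho)$-local* if there is a constant $C_0$, independent of $d$, with the following property. For every $g$ in the class and every $S$, there are sets of output columns $B_0\subseteq B_1\subseteq\cdots$ with $|B_j|\le C_0b^j$ and

$$\|x_S-x'_S\|\le C_0\sum_{j\ge0}\rho^j\max_{l\in B_j}|g_l(x)-g_l(x')|\qquad\text{for all }x,x'.\tag{10}$$

**Lemma B.4.** *For a $(b,\rho)$-local class, put $\gamma=\log b/\log(1/\rho)$ and $N(t)=\min\{d,t^{-\gamma}\}$. Uniformly in $d$ and $t\in(0,1]$,*

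$$H(t)\lesssim t^{-\kappa}+t^{-s}N(t)^{(1-s/\gamma)_+}+N(t)\log(2d),$$

*where the middle term is multiplied by $\log^{s+1}(2N(t))$ if $\gamma=s$.*

*Proof:* We may assume $t<1$. Whenever $b^j\ge d$, replace $B_j$ by the set of all columns. This preserves (10), and $|B_j|\lesssim\min\{d,b^j\}$. Let $k$ be the least integer with $\rho^k\le t$. For $0\le j<k$, put

$$a_j=\min\{d,b^j\}\rho^{js},\qquad A=\sum_{j<k}a_j^{1/(s+1)},\qquad\delta_j=t\rho^{-j}a_j^{1/(s+1)}/A.$$

Note that $\sum_{j<k}\rho^j\delta_j=t$. For each triple $(g,\pi,S)$, record:

1. the tuple $S$, the sets $B_j$ for $j<k$, and the sets $A_l$ for $l\in B_{k-1}$;
2. the $t$-cell of $\pi$;
3. the $\delta_j$-cell of $g_l$, as a function of the columns in $A_l$, for every $j<k$ and $l\in B_j$.

Suppose $(g,\pi,S)$ and $(g',\pi',S)$ have the same record, and $g(x)=g'(x')$. Then

$$|g_l(x)-g_l(x')|=|g'_l(x')-g_l(x')|.$$

This is at most $\delta_j$ if $j<k$ and $l\in B_j$, and it is always at most one. By (10), $\|x_S-x'_S\|\lesssim t$. The two regression functions therefore differ by $O(t)$.

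We now bound the logarithm of the number of records. Only the sets $B_j$ with $b^j<d$ can vary, and $b^{k-1}<t^{-\gamma}$. So item 1 contributes $O(N(t)\log(2d))$. Item 2 contributes $O(t^{-\kappa})$. Item 3 contributes at most a constant times

$$\sum_{j<k}\min\{d,b^j\}\delta_j^{-s}=t^{-s}A^{s+1}.$$

While $b^j\le d$ we have $a_j=(b^j)^{1-s/\gamma}$. Afterwards, $a_j$ is at most $d^{1-s/\gamma}$ and decays geometrically. Hence $A\lesssim1$ if $\gamma<s$, and $A^{s+1}\lesssim N(t)^{1-s/\gamma}$ if $\gamma>s$. If $\gamma=s$, then $A\lesssim\log(2N(t))$. Rescaling $t$ completes the proof. ∎

### B.5 The Phase Transition

**Proposition 3.2.** *For $s\ge3$, the class $\mathcal M(s,\rho)$ satisfies (3) and (4) uniformly in $d$, with an extra factor $\log^{s+1}(2N)$ in (4) if $\gamma=s$.*

*Proof:* Put $b=s-1$.

**Establishing (3).** Proposition 3.1 gives the lower bound $(1+\sigma^2/\varepsilon^2)\varepsilon^{-m}$ uniformly in $d$. If $d<16b$, this already has the order of $\Psi$. Assume that $d\ge16b$.

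For a large constant $C_1$, let $k$ be the largest integer with

$$b^k\le\min\{d/16,\ (C_1\varepsilon)^{-\gamma}\}.$$

For small $\varepsilon$ we have $k\ge1$, $b^k\asymp N$ and $\rho^k\ge C_1\varepsilon$. Set

$$\delta=1/\lfloor\rho^k/(C_1\varepsilon)\rfloor,\qquad\tau=\eta^2\rho^k\delta\in[\eta^2C_1\varepsilon,\ 2\eta^2C_1\varepsilon].$$

In the routing encoder, give $\lceil d/2\rceil$ columns height $k$, all with the same $b$ children. Below these children place disjoint complete $b$-ary trees. There are $b^k$ leaves, and the path from any column of height $k$ ends at each leaf with probability $b^{-k}$. The heights below $k$ use at most $2b^k\le d/8$ columns. At least $d/4\ge4b$ columns are therefore spare.

Take $\pi(x_S)=x_{S_1}$. With probability at least $1/2$, column $S_1$ has height $k$, and we condition on such an $S$. We use two families of leaf functions.

*Unknown values.* Let $A_\ell$ consist of $\ell$ and $b$ fixed spare columns. Divide $[0,1]^s$ into cubes $Q$ of side $\delta$. For bits $\omega_{\ell,Q}$, define

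$$F_\ell(x)=\theta\,\omega_{\ell,Q}\operatorname{dist}(x_{A_\ell},\partial Q)\qquad\text{when }x_{A_\ell}\in Q.$$

This is an admissible leaf function, and the map $x_{A_\ell}\mapsto z_{A_\ell}$ preserves each $Q$. Consider the pieces

$$E_{\ell,Q}=\{\text{the path from }S_1\text{ ends at }\ell,\ \ z_{A_\ell}\in Q\}.$$

There are $M=b^k\delta^{-s}$ of them, all equally likely. On $E_{\ell,Q}$, the regression function depends on $\omega$ only through $\omega_{\ell,Q}$.

On this piece, the shift $u=x_\ell-z_\ell$ is zero if the bit is zero, and it lies in $[0,\delta]$ if the bit is one. With conditional probability $2^{-s}$ we have $\operatorname{dist}(z_{A_\ell},\partial Q)\ge\delta/4$. If the bit is one, this implies $u\ge\theta(\delta/4-u)$, and so $u\ge\theta\delta/8$.

Given the piece, $z_{A_\ell}$ is independent of $\Gamma$. By Lemma B.3, the hypotheses of Lemma B.2 therefore hold with our $\tau$ and $\alpha=2^{-s-7}\theta^2$. Choose $C_1$ so large that $\alpha\tau^2/32>\varepsilon^2$. Case (a) gives

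$$n_\varepsilon\gtrsim(1+\sigma^2/\varepsilon^2)\,b^k(\rho^k/\varepsilon)^s\asymp(1+\sigma^2/\varepsilon^2)\,\varepsilon^{-s}N^{1-s/\gamma}.\tag{11}$$

*Unknown connections.* Now let $\omega_\ell$ name one of the $q\ge d/4$ spare columns, and define

$$F_\ell(x)=\theta\min\{\delta x_{\omega_\ell},\ x_\ell,\ 1-x_\ell\}.$$

Use the $M=b^k$ pieces determined by the end of the path. Again $x_\ell-z_\ell\in[0,\delta]$. For distinct spare columns $j,j'$, the event

$$z_\ell\in[\tfrac14,\tfrac12],\qquad z_j\in[0,\tfrac1{16}],\qquad z_{j'}\in[\tfrac3{16},\tfrac14]$$

has probability $2^{-10}$. On this event the two choices give $x_\ell=z_\ell+\theta\delta z_j$ and $x_\ell=z_\ell+\theta\delta z_{j'}$. These differ by at least $\theta\delta/8$.

The leaf and spare entries of $z$ are independent of the path and of $\Gamma$. By Lemma B.3, Lemma B.2(b) applies with $\alpha=2^{-17}\theta^2$. For large $C_1$ it gives

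$$n_\varepsilon\gtrsim\sigma^2\varepsilon^{-2}N\log d.\tag{12}$$

The largest of the bounds (1), (11) and (12) has the order of $\Psi$.

**Establishing (4).** Write $g=\mathrm{id}+F$. Since $\rho<1$, each $g_l$ is strictly increasing in $x_l$. Thus $l\in A_l$, and $A_l$ has at most $b$ other members.

Let $B_0$ be the set of columns in $S$, and put $B_{j+1}=\bigcup_{l\in B_j}A_l$. Each newly reached column adds at most $b$ others, so

$$|B_j|\le\kappa(1+b+\dots+b^j)\le2\kappa b^j.$$

Put $e_j=\max_{l\in B_j}|x_l-x'_l|$. The function $F_l$ is $\rho$-Lipschitz and reads only $A_l$. Hence

$$e_j\le\max_{l\in B_j}|g_l(x)-g_l(x')|+\rho e_{j+1}.$$

Iterating proves (10), so Lemma B.4 applies.

Suppose $\gamma\ne s$, and put $V(t)=t^{-m}+t^{-s}N(t)^{(1-s/\gamma)_+}$. Then $H(t)\lesssim V(t)+N(t)\log d$. Since $m\ge s\ge3$ and $N(t)$ is nonincreasing, summing geometric series gives

$$\sum_{k=0}^J4^{-k}V(2^{-k})\lesssim\varepsilon^2V(\varepsilon),\qquad\sum_{k=0}^J4^{-k}N(2^{-k})\lesssim\sum_{k\ge0}4^{-k}\min\{N,2^{k\gamma}\}\lesssim W.$$

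By Lemma B.1,

$$R_n\lesssim\varepsilon^2+\frac{(\varepsilon^2+\sigma^2)V(\varepsilon)+(\sigma^2N+W)\log d}{n}.$$

Rescaling $\varepsilon$ by a constant yields (4). If $\gamma=s$, the same calculation carries the additional logarithmic factor from Lemma B.4. ∎

### B.6 General Encoders With Bounded Fan-Out

**Proposition 3.3.** *For $s\ge3$, the class $\mathcal B_\circ(s,K)$ satisfies (5) for all $d\ge m$, and (6) for $d\ge\varepsilon^{-m_+}$.*

*Proof:* We verify locality, and then arrange the routing encoder to have small fan-out.

**Establishing (5).** Define $\rho$ by $1/\rho=1+1/(2K)$. Join two input columns if some $A_l$ contains both. This graph has degree at most $s(s-1)$. Let $r(j)$ be the graph distance from column $j$ to $S$, and put

$$r_l=\min_{j\in A_l}r(j),\qquad B_i=\{l:r_l\le i\}.$$

Then $|B_i|\le\kappa s\cdot s^{2i}$, and $r(j)\in\{r_l,r_l+1\}$ for $j\in A_l$. We use the convention $\rho^\infty=0$.

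Lipschitz maps are differentiable almost everywhere by Rademacher's theorem, and bi-Lipschitz maps preserve null sets. So for almost every $z$, the Jacobian $T$ of $g$ at $g^{-1}(z)$ exists, and $T^{-1}$ is the Jacobian of $g^{-1}$ at $z$. Row $l$ of $T$ is supported on $A_l$. Also $\|T\|\|T^{-1}\|\le K$ and $\|T^{-1}\|\le K$.

For a vector $u$, put $\tilde u_j=\rho^{r(j)}u_j$. If $r_l$ is finite, then

$$\big|(T\tilde u)_l-\rho^{r_l}(Tu)_l\big|=\Big|\sum_{j\in A_l}T_{lj}\tilde u_j\big(1-\rho^{r_l-r(j)}\big)\Big|\le\frac{\|T\|\,\|\tilde u\|}{2K}.$$

If $r_l$ is infinite, the left side is zero. Consequently

$$\|\tilde u\|\le\|T^{-1}\|\,\|T\tilde u\|\le K\max_l\rho^{r_l}|(Tu)_l|+\tfrac12\|\tilde u\|,$$

which gives $\|u_S\|\le2K\max_l\rho^{r_l}|(Tu)_l|$.

Integrate this bound along the segment from $g(x')$ to $g(x)$, which lies in the cube. We obtain

$$\|x_S-x'_S\|\le2K\max_l\rho^{r_l}|g_l(x)-g_l(x')|.$$

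This holds for almost every pair by Fubini's theorem, and then for every pair by continuity.

The class is thus $(s^2,\rho)$-local, with exponent

$$\frac{2\log s}{\log(1+1/(2K))}\le2(2K+1)\log s<6K\log s.$$

Lemma B.4 gives $H(t)\lesssim t^{-m_+}\log d$, where the strict inequality absorbs the logarithm in the critical case. Lemma B.1 now proves (5).

**Establishing (6).** The exponents $s$ and $\kappa$ follow from Proposition 3.1. For the remaining one, take $b=s-1$ and $\rho=(K-1)/(K+1)$, so that $\mathcal M(s,\rho)\subseteq\mathcal B(s,K)$. Since $2/K\le\log(1/\rho)<2/(K-1)$, the corresponding $\gamma$ satisfies

$$\tfrac12(K-1)\log b<\gamma\le\tfrac12K\log b.\tag{13}$$

Let $k$ be the largest integer with $\rho^{2k}\ge C_1(k+1)\varepsilon^2$. Then $\rho^k\asymp\varepsilon\sqrt{\log(1/\varepsilon)}$. By (13), $(k+1)b^k\le\varepsilon^{-m_+}\le d$ for small $\varepsilon$.

Use the butterfly graph on $\{0,\dots,k\}\times\{1,\dots,b\}^k$. The vertex $(i,w)$ has height $i$. For $i\ge1$, its children are the $b$ vertices $(i-1,w')$ for which $w'$ agrees with $w$ outside position $i$. Each vertex of height $k$ has exactly one path to each of the $b^k$ leaves, and every vertex has at most $b$ parents.

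Fill the columns with as many disjoint copies of this graph as fit. At least a fraction $1/(2k+2)$ of the columns then have height $k$. In every copy, use the leaf functions

$$F_\ell(x)=\theta\,\omega_\ell\min\{x_\ell,1-x_\ell\},\qquad\omega\in\{0,1\}^{b^k}.$$

Each column is read only by its own output and those of its parents. The routing encoder therefore belongs to $\mathcal B_\circ(s,K)$.

Take $\pi(x_S)=x_{S_1}$, and condition on an $S$ for which $S_1$ has height $k$. If $z_\ell\in[1/4,3/4]$, changing $\omega_\ell$ moves $x_\ell$ by at least $\theta/8$, as in the proof of (11). So Lemmas B.3 and B.2(a) apply with $M=b^k$, $\tau=\eta^2\rho^k$ and $\alpha=\theta^2/256$.

After averaging over $S$, the risk is at least $\alpha\tau^2/(32(k+1))$ whenever $n\le\frac12b^k\max\{1,\sigma^2/\tau^2\}$. For large $C_1$ this risk exceeds $\varepsilon^2$. Hence

$$n_\varepsilon\gtrsim(1+\sigma^2/\varepsilon^2)\,\varepsilon^{-\gamma}\,\big(\log(1/\varepsilon)\big)^{-1-\gamma/2}.$$

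The strict inequality in (13) absorbs the logarithm, and (6) follows. ∎
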